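# EMPIRICAL BAYES ORACLE UNCERTAINTY QUANTIFICATION WITH LOG-CONCAVE PRIORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which regression means are covered by adaptive credible balls, for priors that need not be conjugate or have independent coordinates. The errors are Gaussian with known variance, and the loss is the prediction error. The prior is any centered log-concave distribution whose covariance eigenvalues decay polynomially and faster than $1/j$. Its scale is chosen from a grid, by empirical or hierarchical Bayes. The Cramér transform of the prior defines an oracle rate and an excessive bias restriction. For every mean whose oracle rate is below a small multiple of the least squares risk, the credible ball has oracle size. After inflation by a constant, it covers the mean with high probability if the restriction holds, and misses it with high probability if a weaker form of the restriction fails. In the sequence model, as the noise level tends to zero, this gives a necessary and sufficient condition for coverage. The main tool is a deterministic inequality: at the selected scale, the posterior variance dominates the information gained from the data.

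## 1. Introduction.

A confidence ball cannot both adapt its radius to the unknown parameter and cover every parameter (Li [11]). Some deceptive parameters must be excluded. For a Bayesian procedure, the basic question is which ones.

Szabó, van der Vaart and van Zanten [16] proved coverage for Gaussian series priors under a polished tail condition. Sniekers and van der Vaart [15] did so for Gaussian priors with a data-driven scale. Belitser [3] introduced the weaker excessive bias restriction (EBR), which compares bias with complexity at an oracle model. Belitser and Ghosal [4] developed this approach for sparse regression with a general design, and Belitser and Nurushev [5] for general families of subspaces. Castillo and Szabó [6] treated spike and slab priors in the sequence model. Rousseau and Szabó [14] allowed nonconjugate finite-dimensional sieve priors, with the radius inflated by $\sqrt{\log n}$. See also [19] for neural networks.

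These results use conjugacy, a product structure or finite-dimensional submodels, and the conditions they place on the truth are sufficient ones. For the widely used Besov–Laplace priors, contraction rates are known (Agapiou, Dashti and Helin [1]; Agapiou and Savva [2]), but we know of no result on adaptive coverage.

We show that the oracle theory of [4] extends to all centered log-concave priors satisfying the eigenvalue condition (2.1) below, and that for these priors it has a converse. The subspaces of [4] are replaced by convex sets built from the Cramér transform of the prior. In Gaussian regression with known variance, and for means whose oracle rate is below a small multiple of the least squares risk, we prove the following.

- The credible ball has oracle size. Under the EBR it covers after inflation by a constant (Theorem 2).
- Coverage requires an EBR, with weaker constants (Theorem 3).
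- In the sequence model, a fixed mean is covered at all small noise levels if and only if its oracle rate is reverse doubling as a function of the noise level (Corollary 1).

The covered set depends on more than the covariance of the prior. We give a polished tail sequence that is covered under a Gaussian prior and is not covered under the Laplace prior with the same covariance.

The reason for coverage is the following. For an arbitrary prior, the Kullback–Leibler divergence from posterior to prior provides a valid squared radius under an EBR (Theorem 4). The posterior variance can be much smaller than this divergence. For log-concave priors satisfying (2.1), however, an excess of divergence over variance makes a larger scale more likely, so there can be no large excess at the selected scale (Theorem 1).

Several ingredients are borrowed. We bound the radius from below through a small ball probability, as in Lemma 3 of the supplement to [4]. Large scales are excluded in the manner of [13]. Our Lemma 3 plays the role of the Gaussian concentration function of [17]. Level sets of the Cramér transform and exponential tilts are tools of convex geometry [9, 10], and we use the slicing theorem of Klartag and Lehec [8]. The change of measure inequality (6.1) is standard [7, 18].

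Section 2 describes the setting, Section 3 states the results and Section 4 discusses their consequences. The remaining sections contain the proofs.

## 2. Prior, posterior and oracle.

We observe
$$Y=\mu+\sigma\varepsilon,\qquad \mu=X\theta,\qquad \varepsilon\sim N_n(0,\mathrm I),$$
with $\sigma$ known. After projecting onto the column space of $X$, we may assume that $n$ is the rank of $X$ and that $\mu$ ranges over $\mathbb R^n$. A prior on $\theta$ enters only through the induced prior on $\mu$. Linear maps preserve log-concavity.

*The prior.* Let $\Pi$ have mean zero and a log-concave density on $\mathbb R^n$. Let $v_1\ge\dots\ge v_n>0$ be the eigenvalues of its covariance matrix, and use the eigenvectors as coordinates. Assume that, for some $D\ge1$ and $1<\alpha_1\le\alpha_2$,
$$D^{-1}(i/j)^{\alpha_2}\le v_j/v_i\le D(i/j)^{\alpha_1},\qquad 1\le i\le j\le n. \tag{2.1}$$
For $k=1,\dots,n$, put $\lambda_k=\sigma/\sqrt{v_k}$, and let $\Pi_k$ be the law of $\lambda_km$ for $m\sim\Pi$. Under $\Pi_k$, the first $k$ coordinates have variance at least $\sigma^2$.

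*The posterior.* By the Gibbs variational principle,
$$G_k(z):=-2\sigma^2\log\int e^{-\|z-m\|^2/(2\sigma^2)}\,d\Pi_k(m)=\min_Q\Big\{\int\|z-m\|^2dQ(m)+2\sigma^2\mathrm{KL}(Q\|\Pi_k)\Big\}. \tag{2.2}$$
At $z=Y$ the minimizer is the posterior $Q_k$ under $\Pi_k$. Let $m_k$ be its mean, and put $V_k=\int\|m-m_k\|^2dQ_k$ and $K_k=\mathrm{KL}(Q_k\|\Pi_k)$. Then
$$G_k(Y)=\|Y-m_k\|^2+V_k+2\sigma^2K_k. \tag{2.3}$$

The marginal likelihood of $k$ is proportional to $p_k=\exp\{-G_k(Y)/(2\sigma^2)\}$. The *empirical Bayes posterior* is $Q_{\hat k}$, where $\hat k$ maximizes $p_k$. The *hierarchical posterior* is the mixture of the $Q_k$ with weights proportional to $\pi_kp_k$. We assume that the hyperprior satisfies $\pi_k\ge e^{-\varkappa k}$ for some $\varkappa>0$.

Fix $\gamma\in(0,1/2)$. For either posterior, the *credible ball* $B(\hat\mu,\hat\rho)$ is a closed ball of smallest radius with posterior probability at least $1-\gamma$. For the empirical Bayes posterior, one may instead fix the center at $m_{\hat k}$.

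The two posteriors can be treated together. Put $A=2\varkappa+2\log(2/\gamma)$, and call $k$ *nearly maximal* if
$$G_k(Y)\le G_l(Y)+A\sigma^2l\qquad\text{for all }l\le n. \tag{2.4}$$
Clearly $\hat k$ is nearly maximal. If $k$ is not, then
$$p_k<\max_le^{-Al/2}p_l\le\frac\gamma2\sum_l\pi_lp_l .$$
Hence the hierarchical posterior gives total weight at most $\gamma/2$ to the indices that are not nearly maximal.

*The oracle.* The Cramér transform of $\Pi$ is
$$\Lambda^*(h)=\sup_u\Big\{\langle u,h\rangle-\log\int e^{\langle u,m\rangle}d\Pi(m)\Big\}.$$
It is convex and lower semicontinuous, and $\Lambda^*(0)=0$. Convexity and the Gibbs principle give, respectively,
$$\Lambda^*(sh)\le s\Lambda^*(h)\quad(0\le s\le1),\qquad \Lambda^*(m_k/\lambda_k)\le K_k. \tag{2.5}$$
The sets
$$\mathcal H_k=\{h:\Lambda^*(h/\lambda_k)\le k\}$$
are therefore closed, convex and increasing in $k$, and they contain $0$. We regard $\mathcal H_k$ as a model of dimension $k$. For $\tau>0$, define
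$$b(k)=\min_{h\in\mathcal H_k}\|\mu-h\|^2,\qquad r_\tau^2(\mu)=\min_{1\le k\le n}\{b(k)+\tau\sigma^2k\}. \tag{2.6}$$
The largest minimizer $k_\tau$ is the *$\tau$-oracle*, and $r(\mu)=r_1(\mu)$ is the *oracle rate*. As in [4], the EBR class is
$$\Theta_{\rm eb}(t,\tau)=\{\mu:b(k_\tau)\le t\sigma^2k_\tau\}.$$
It grows as $t$ increases and as $\tau$ decreases.

Unless stated otherwise, constants are positive and depend only on $D,\alpha_1,\alpha_2,\gamma,\varkappa$. The values of $c$ and $C$ may change from line to line.

## 3. Main results.

Theorems 1–3 and Corollary 1 are under the assumptions of Section 2 and apply to both posteriors. The first result holds for every data vector.

**Theorem 1.** *There is an integer constant $d$ such that, for every $Y$ and every nearly maximal $k\le n/d$,*
$$V_k+\sigma^2K_k\le d\sigma^2k,$$
*and every ball of $Q_k$-probability at least $1/4$ has squared radius at least $c\sigma^2k$. In particular, $V_k\asymp\sigma^2k$ and $\sigma^2K_k\le CV_k$.*

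The next result gives size and coverage. Its condition on $r(\mu)$ asks that the oracle improve on the least squares risk $\sigma^2n$ by a constant factor.

**Theorem 2.** *There are constants $c_*$ and $\tau_0\ge1$ such that the following holds whenever $r^2(\mu)\le c_*\sigma^2n$ and $1\le x\le c_*n$.*

(i) *We have*
$$\mathrm P_\mu\big(\hat\rho^2+\|\hat\mu-\mu\|^2>C(r^2(\mu)+\sigma^2x)\big)\le Ce^{-x}.$$

(ii) *For $t\ge1$ and $\tau\ge\tau_0$, there is a constant $M$, depending also on $t$ and $\tau$, such that for every $\mu\in\Theta_{\rm eb}(t,\tau)$,*
$$\mathrm P_\mu\big(\mu\notin B(\hat\mu,M\sqrt x\,\hat\rho)\big)\le Ce^{-x}.$$

The inflation needed for a given coverage level is thus free of $n$ and $\sigma$. The converse holds at each individual mean.

**Theorem 3.** *There is a constant $\delta_0$ such that, if $0<\delta\le\delta_0$, $r^2(\mu)\le c_*\sigma^2n$ and $\mu\notin\Theta_{\rm eb}(1/\delta,\delta)$, then*
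$$\mathrm P_\mu\big(\mu\in B(\hat\mu,c\,\delta^{-1/4}\hat\rho)\big)\le Ce^{-1/\sqrt\delta}.$$

The difference between the constants in Theorems 2 and 3 disappears when the noise level varies. Let $\Pi$ be a centered prior on $\ell_2$ with log-concave finite-dimensional marginals. Suppose that its covariance is $\operatorname{diag}(v_j)$, with $v_j$ nonincreasing and (2.1) valid for all $i\le j$. Fix $\mu\in\ell_2$, and apply the procedure to the first $n$ coordinates, using the corresponding marginal of $\Pi$ and the same $\gamma,\varkappa$ for all $n$ and $\sigma$.

Each $b(k)$ is nondecreasing in $n$ and at most $\|\mu\|^2$. Hence the squared oracle rate has a limit $R(\sigma)$ as $n\to\infty$. Write
$$p(\sigma,M)=\liminf_{n\to\infty}\mathrm P_\mu\big((\mu_1,\dots,\mu_n)\in B(\hat\mu,M\hat\rho)\big).$$

**Corollary 1.** *In this sequence model, the following are equivalent.*

(a) $\sup_M\liminf_{\sigma\to0}p(\sigma,M)=1$.

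(b) $\liminf_{\sigma\to0}p(\sigma,M)>0$ *for some $M$.*

(c) $\limsup_{\sigma\to0}R(\sigma/w)/R(\sigma)<1$ *for some $w>1$.*

Condition (c) is the reverse doubling property. By iteration, it says that for each $H>1$ there is a $w>1$ with $R(w\sigma)\ge HR(\sigma)$ for all small $\sigma$. It is therefore unchanged if $R$ is replaced by a function of the same order. It holds whenever $R(\sigma)$ is of the order of a positive power of $\sigma$.

The last result requires neither log-concavity nor (2.1).

**Theorem 4.** *Let $\Pi$ be any probability measure on $\mathbb R^n$, let $T\ge1$, and let $\hat Q$ be the posterior computed with noise variance $T\sigma^2$. Put $K=\mathrm{KL}(\hat Q\|\Pi)$, $L=\int\|m-\mu\|^2d\hat Q$ and*
$$S(\tau)=\min_Q\Big\{\int\|m-\mu\|^2dQ+2\tau\sigma^2\mathrm{KL}(Q\|\Pi)\Big\}.$$
*For $x>0$, each of the following conclusions holds with probability at least $1-2e^{-x}$.*

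(i) *If $T>1$, then $L+\sigma^2K\le C_T(S(T)+\sigma^2x)$.*

(ii) *If $\tau>T$, $t>0$ and $S(T)\le t(S(\tau)-S(T))$, then $L\le C_{T,\tau,t}\,\sigma^2(K+x)$.*

*The constants depend only on their subscripts.*

The hypothesis in (ii) is an EBR. It holds, for a suitable $t$, whenever the loss of the minimizer in $S(\tau)$ is bounded by a fixed multiple of $\sigma^2$ times its divergence. The ball around the mean of $\hat Q$ with squared radius $C_{T,\tau,t}\sigma^2(K+x)$ is then a confidence ball. If $T>1$, its squared radius is at most of the order $S(T)+\sigma^2x$.

## 4. Consequences and discussion.

*Admissible priors.* Condition (2.1) concerns only the covariance. If $\theta$ is centered and log-concave with identity covariance, the $v_j$ are the squared singular values of $X$. For example, $\theta$ may have independent Laplace coordinates, or be uniform on a suitably scaled $\ell_q$ ball with $q\ge1$. The cumulative sum design has $v_j\asymp n^2/j^2$, so the one-dimensional total variation prior is included. So are series priors with centered log-concave coefficients of variances $v_j\asymp j^{-1-2\alpha}$, $\alpha>0$, whether or not the coefficients are independent, provided they are uncorrelated and jointly log-concave. Flat spectra and exponentially decaying spectra are excluded.

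*Laplace priors.* By (2.5), $h\in\mathcal H_l$ for $l=\max\{k,\lceil\Lambda^*(h/\lambda_k)\rceil\}$. For large $n$, the squared oracle rate is therefore within a constant factor of
$$\min_k\inf_h\{\|\mu-h\|^2+\sigma^2k+\sigma^2\Lambda^*(h/\lambda_k)\}.$$
Take independent coordinates with $v_j=j^{-1-2\alpha}$, and put $w_{jk}=(j/k)^{1/2+\alpha}$. The Cramér transform of a standardized Laplace variable is of the order $\min(y^2,|y|)$, and that of a standard normal variable is $y^2/2$. Minimizing over each coordinate gives
$$R_{\rm Lap}(\sigma)\asymp\min_k\Big\{\sigma^2k+\sum_j\min\big(\mu_j^2,\,w_{jk}^2\mu_j^2,\,\sigma w_{jk}|\mu_j|\big)\Big\}. \tag{4.1}$$
For the Gaussian prior, the same formula holds without the last entry of the inner minimum. Three cases follow from (4.1).

- On the Besov ball $\sum_jj^{\alpha+1/2}|\mu_j|\le1$, of smoothness $\beta=\alpha+1$, we have $R_{\rm Lap}\lesssim\sigma^{4\beta/(1+2\beta)}$. This is the minimax rate.
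- If $|\mu_j|\asymp j^{-1/2-\beta}$ with $0<\beta<\alpha+1$, then $R_{\rm Lap}\asymp\sigma^{4\beta/(1+2\beta)}$, so $\mu$ is covered.
- Let $\mu_j=j^{-1/2}$ when $j$ is a power of two and $\mu_j=0$ otherwise, which mimics the Haar coefficients of a jump. Then
$$R_{\rm Lap}\asymp\min_k\big\{\sigma^2k+(\sigma k^{-1/2-\alpha})^{1/(1+\alpha)}\big\}\asymp\sigma^\nu,\qquad \nu=\frac{4+4\alpha}{3+4\alpha}>1,$$
so $\mu$ is again covered.

*Polished tails do not suffice.* Choose $\beta>1/2$ with $4\beta/(1+2\beta)<\nu$, and let $N_1<N_2<\cdots$ be rapidly increasing powers of two. Modify the last sequence by setting $\mu_j=N_i^{-1/2-\beta}$ for $N_i<j<2N_i$. Then $\sum_{j>N}\mu_j^2\asymp1/N$, and $\mu$ has a polished tail in the sense of [16]. The Gaussian prior has $R(\sigma)\asymp\sigma$ and covers $\mu$. For the Laplace prior, we claim that
$$R_{\rm Lap}(\sigma)\asymp N_i^{-2\beta}\qquad\text{for }N_i^{-1/2-\beta}\le\sigma\le N_i^{-2\beta/\nu}.$$

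For the lower bound, if $k\ge N_i$ then $\sigma^2k\ge N_i^{-2\beta}$. If $k<N_i$, each term of the $i$th block in (4.1) equals $\mu_j^2$. For the upper bound, take $k\asymp\sigma^{\nu-2}$. The penalty and the powers of two contribute $O(\sigma^\nu)$, and the blocks from the $i$th onward contribute $O(N_i^{-2\beta})$. The earlier blocks contribute $\sigma^{\nu(1+\alpha)}$ times a factor depending only on $N_1,\dots,N_{i-1}$. This is at most $\sigma^\nu$ if $N_i$ is large enough.

The ratio of the endpoints of these intervals tends to infinity, so (c) fails. For every fixed inflation, the coverage of the Laplace credible ball has lower limit zero.

*Further hyperparameters.* Theorems 1 and 2 also allow a data-driven regularity. Let $\Omega_1\subset\Omega_2\subset\cdots$ be sets of priors with $|\Omega_k|\le k$, all satisfying (2.1) with the same constants. Select a pair in $\{(\Pi,k):\Pi\in\Omega_k\}$ by marginal likelihood, or by a hyperprior with weights at least $e^{-\varkappa k}$. Replace $\mathcal H_k$ by its union over $\Omega_k$. The proofs are unchanged, except that the summable bounds in Lemma 4 acquire a factor $k$. The proof of Theorem 3 uses convexity of $\mathcal H_k$, and we do not claim that theorem in this setting.

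## 5. Proof of Theorem 1.

We use two published results. By Prékopa's theorem [12], marginals and convolutions of log-concave functions are log-concave. In particular, $G_k$ is convex. By the slicing theorem [8], there is an absolute constant $L_0$ such that every log-concave probability density $f$ on $\mathbb R^N$ with covariance matrix $\Gamma$ satisfies
$$\sup f\le L_0^N(\det\Gamma)^{-1/2}. \tag{5.1}$$
Applied to the density $f_{k,N}$ of the first $N$ coordinates under $\Pi_k$, this gives
$$\sup f_{k,N}\le\{L_0^2v_k/(\sigma^2v_N)\}^{N/2}. \tag{5.2}$$

Three lemmas lead to an upper bound for $G_k$.

**Lemma 1.** *If $Q$ has mean $h$ and covariance matrix $\Gamma$, then for all $z$,*
$$G_k(z)\le\|z-h\|^2+2\sigma^2\mathrm{KL}(Q\|\Pi_k)+2\sigma^2\log\det(\mathrm I+\Gamma/\sigma^2).$$

*Proof.* Let $m\sim Q$ and $W=m+\sigma\xi$, where $\xi$ is an independent standard normal vector. Let $Q_W$ be the conditional law of $m$ given $W$, with mean $h_W$. Since $\mathrm Eh_W=h$, convexity gives $G_k(z)\le\mathrm EG_k(z+h_W-h)$. Using $Q_W$ in (2.2), we obtain
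$$G_k(z)\le\|z-h\|^2+\mathrm E\|m-h_W\|^2+2\sigma^2\mathrm E\,\mathrm{KL}(Q_W\|\Pi_k).$$
Comparison with the best linear predictor shows that
$$\mathrm E\|m-h_W\|^2\le\sigma^2\operatorname{tr}\{\Gamma(\sigma^2\mathrm I+\Gamma)^{-1}\}\le\sigma^2\log\det(\mathrm I+\Gamma/\sigma^2).$$
Moreover, $\mathrm E\,\mathrm{KL}(Q_W\|\Pi_k)$ is the sum of $\mathrm{KL}(Q\|\Pi_k)$ and the mutual information of $m$ and $W$. The Gaussian distribution maximizes entropy for a given covariance, so this mutual information is at most $\frac12\log\det(\mathrm I+\Gamma/\sigma^2)$. $\square$

**Lemma 2.** *If $Q$ has a log-concave density with covariance matrix $\Gamma$, and $K=\mathrm{KL}(Q\|\Pi_k)<\infty$, then*
$$\log\det(\mathrm I+\Gamma/\sigma^2)\le C(K+k).$$

*Proof.* Let $g_1\ge\dots\ge g_n$ be the eigenvalues of $\Gamma$, and fix $N\le n$. Project onto the span of the first $N$ eigenvectors of $\Gamma$. Let $J$ be the differential entropy of the projection $Q'$ of $Q$. By (5.1),
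$$J\ge\tfrac N2\log(g_N/L_0^2). \tag{5.3}$$

Let $e^{-\psi}$ be the density of the projection of $\Pi_k$. We may take the convex function $\psi$ to attain its minimum $\psi_0$, at $y_0$ say. The number $\psi_0$ is at most the entropy of this density. The Gaussian entropy bound and eigenvalue interlacing therefore give
$$\psi_0\le\tfrac12\sum_{j\le N}\log(2\pi e\lambda_k^2v_j)\le\tfrac N2\log(C\lambda_k^2v_N). \tag{5.4}$$
The last step uses $v_j\le D(N/j)^{\alpha_2}v_N$ and $N^N/N!\le e^N$.

For $0<s<1$, convexity gives $s(\psi(y)-\psi_0)\ge\psi(y_0+s(y-y_0))-\psi_0$. Integrating yields $\int e^{-s\psi}\le s^{-N}e^{(1-s)\psi_0}$. Projection does not increase divergence, so $\int\psi\,dQ'\le K+J$. By the Gibbs principle,
$$J\le s\int\psi\,dQ'+\log\int e^{-s\psi}\le s(K+J)+N\log(1/s)+(1-s)\psi_0.$$
The choice $s=N/(2N+K)$ gives
$$J\le\psi_0+2N+2N\log(2+K/N).$$
Combining this with (5.3) and (5.4), we obtain
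$$g_N/\sigma^2\le C(2+K/N)^4\,v_N/v_k.$$

By (2.1), $v_N/v_k\le D(k/N)^{\alpha_1}(1+k/N)^{\alpha_2}$ for all $N$. Hence $g_N/\sigma^2\le\phi(N/(K+k))$, where
$$\phi(u)=Cu^{-\alpha_1}(1+1/u)^{4+\alpha_2}.$$
As $\phi$ is decreasing,
$$\sum_N\log(1+g_N/\sigma^2)\le(K+k)\int_0^\infty\log(1+\phi(u))\,du.$$
The integral is finite because $\alpha_1>1$. $\square$

**Lemma 3.** *There is a constant $C_1\ge1$ such that, for all $z,h\in\mathbb R^n$ and $k\le n$,*
$$G_k(z)\le\|z-h\|^2+C_1\sigma^2\{\Lambda^*(h/\lambda_k)+k\}.$$

*Proof.* We may assume that $\Lambda^*(h/\lambda_k)<\infty$. This number is the supremum of
$$\chi(u)=-\log\int e^{\langle u,m-h\rangle}d\Pi_k(m).$$
The point $h$ is interior to the convex support of $\Pi_k$. Otherwise $\chi$ would tend to infinity along the normal of a separating hyperplane. It follows that $\chi(u)\to-\infty$ as $\|u\|\to\infty$. Being upper semicontinuous, $\chi$ attains its supremum at some $u$.

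The set where $\chi$ is finite is open, because an integrable log-concave function has exponentially decaying tails. Hence $\nabla\chi(u)=0$. The probability measure $dQ\propto e^{\langle u,m\rangle}d\Pi_k$ is thus log-concave, has mean $h$, and satisfies $\mathrm{KL}(Q\|\Pi_k)=\Lambda^*(h/\lambda_k)$. Apply Lemmas 1 and 2 to $Q$. $\square$

*Proof of Theorem 1.* Choose an integer $q$ with $q^{\alpha_1}\ge DC_1^2$, and put $d=\lceil(C_1+A)q\rceil$. Let $k\le n/d$ be nearly maximal. Then $qk\le n$, and (2.1) gives $\lambda_{qk}\ge C_1\lambda_k$. By (2.5),
$$\Lambda^*(m_k/\lambda_{qk})\le K_k/C_1.$$
Apply (2.4) with $l=qk$, followed by Lemma 3 with $z=Y$ and $h=m_k$. This gives
$$G_k(Y)\le\|Y-m_k\|^2+\sigma^2K_k+(C_1+A)q\sigma^2k.$$
Comparison with (2.3) shows that $V_k+\sigma^2K_k\le d\sigma^2k$.

Now let $B$ be a ball of radius $\rho$ with $Q_k(B)\ge1/4$. Its projection onto the first $k$ coordinates has volume at most $(2\pi e\rho^2/k)^{k/2}$. By (5.2), $\Pi_k(B)\le\{C\rho^2/(\sigma^2k)\}^{k/2}$. The data processing inequality for the partition $\{B,B^c\}$ gives
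$$dk\ge K_k\ge\tfrac14\log\frac1{\Pi_k(B)}-\log2\ge\frac k8\log\frac{\sigma^2k}{C\rho^2}-\log2.$$
Therefore $\rho^2\ge c\sigma^2k$. Finally, $Q_k(B(m_k,2\sqrt{V_k}))\ge3/4$ by Markov's inequality, so $V_k\ge c\sigma^2k$. $\square$

## 6. Proof of Theorem 2.

For a probability measure $Q$ with mean $m_Q$, and for $z\in\mathbb R^n$, put
$$L_z(Q)=\int\|m-z\|^2dQ,\qquad F_k^z(Q)=L_z(Q)-2\sigma\langle\varepsilon,m_Q-z\rangle+2\sigma^2\mathrm{KL}(Q\|\Pi_k).$$
For any fixed probability measure $\Pi'$, any fixed $z$ and any $a>0$,
$$\mathrm E\int\exp\Big\{\frac a\sigma\langle\varepsilon,m-z\rangle-\frac{a^2}{2\sigma^2}\|m-z\|^2\Big\}d\Pi'(m)=1.$$
Markov's inequality and the Gibbs principle imply that, with probability at least $1-e^{-x}$, simultaneously for all $Q$ with finite second moment,
$$2\sigma\langle\varepsilon,m_Q-z\rangle\le aL_z(Q)+\frac{2\sigma^2}a\{\mathrm{KL}(Q\|\Pi')+x\}. \tag{6.1}$$

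**Lemma 4.** *There is a constant $\eta$ with the following property. For fixed $z\in\mathbb R^n$, $a\in(0,1)$ and $x\ge1$, with probability at least $1-Ce^{-x}$, for all $k\le n$ and all $Q$ with finite second moment,*
$$F_k^z(Q)\ge2\eta\sigma^2k-4\sigma^2x, \tag{6.2}$$
$$(1-a)L_z(Q)\le F_k^z(Q)+\frac{2\sigma^2}a\{\mathrm{KL}(Q\|\Pi_k)+k+x\}. \tag{6.3}$$

*Proof.* For (6.3), use (6.1) with $\Pi'=\Pi_k$ and with $x+k$ in place of $x$, and sum the error probabilities over $k$.

For (6.2), note that $\min_QF_k^z(Q)=-2\sigma^2\log Z_k$, where
$$Z_k=\int\exp\Big\{\frac1\sigma\langle\varepsilon,m-z\rangle-\frac1{2\sigma^2}\|m-z\|^2\Big\}d\Pi_k(m).$$
Choose $\eta\in(0,1)$ with $8\pi L_0^2D\eta\le e^{-4}$, and put $N=\lfloor\eta k\rfloor$. Suppose first that $N\ge1$. Integrate out $\varepsilon_{N+1},\dots,\varepsilon_n$ and complete the square in the first $N$ coordinates. By (5.2) and the bound $v_k/v_N\le D\eta$,
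$$\mathrm E(Z_k\mid\varepsilon_1,\dots,\varepsilon_N)\le e^{(\varepsilon_1^2+\dots+\varepsilon_N^2)/2}\,(2\pi L_0^2D\eta)^{N/2}.$$
Jensen's inequality then gives
$$\mathrm E\sqrt{Z_k}\le(8\pi L_0^2D\eta)^{N/4}\le e^{-N}\le e^{1-\eta k}.$$
The final bound also holds when $N=0$, since $\mathrm EZ_k=1$. Hence
$$\mathrm P\big(\sqrt{Z_k}>e^{x-\eta k/2}\big)\le e^{1-x-\eta k/2}.$$
Summing over $k$ proves (6.2). $\square$

**Lemma 5.** *If $L_z(Q_k)\le s^2$ for all nearly maximal $k$, then $\hat\rho+\|\hat\mu-z\|\le Cs$. Moreover, there is always a nearly maximal $k$ with $Q_k(B(\hat\mu,\hat\rho))\ge1/4$.*

*Proof.* The indices that are not nearly maximal have weight at most $\gamma/2$. By Markov's inequality, $B(z,s\sqrt{2/\gamma})$ has posterior probability at least $1-\gamma$. Thus $\hat\rho\le s\sqrt{2/\gamma}$. This ball meets $B(\hat\mu,\hat\rho)$ because $\gamma<1/2$, which proves the first claim. If the center is fixed at $m_{\hat k}$, use $\|m_{\hat k}-z\|\le s$ and $\hat\rho^2\le V_{\hat k}/\gamma\le s^2/\gamma$ instead.

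The second claim holds because the nearly maximal indices contribute at least $1-3\gamma/2>1/4$ to the posterior probability of $B(\hat\mu,\hat\rho)$. $\square$

*Proof of Theorem 2.* Expanding the square in (2.2) gives, for every $z$,
$$G_k(Y)=\|Y-z\|^2+F_k^z(Q_k)-2\langle\mu-z,m_k-z\rangle. \tag{6.4}$$
Let $h_l$ be the projection of $\mu$ onto $\mathcal H_l$, and put $C_2=2C_1+A$. By (2.4) and Lemma 3, every nearly maximal $k$ satisfies
$$G_k(Y)\le\|Y-h_l\|^2+C_2\sigma^2l. \tag{6.5}$$
For fixed $l$ and $a$, the Gaussian tail bound gives $2\sigma\langle\varepsilon,\mu-h_l\rangle\le ab(l)+2\sigma^2x/a$ with probability at least $1-e^{-x}$. On this event, (6.4) with $z=\mu$ and (6.5) show that
$$F_k^\mu(Q_k)\le(1+a)b(l)+C_2\sigma^2l+2\sigma^2x/a \tag{6.6}$$
for all nearly maximal $k$.

(i) Use (6.6) and Lemma 4 with $l=k_1$, $z=\mu$ and $a=1/2$. Together, (6.2) and (6.6) give $\sigma^2k\le C(r^2(\mu)+\sigma^2x)$ for every nearly maximal $k$. If $c_*$ is small enough, this implies $k\le n/d$, and Theorem 1 gives $K_k\le dk$. Inserting this in (6.3), we conclude that, with probability at least $1-Ce^{-x}$, every nearly maximal $k$ satisfies
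$$k\le n/d,\qquad K_k\le dk,\qquad \sigma^2k+L_\mu(Q_k)\le C(r^2(\mu)+\sigma^2x). \tag{6.7}$$
Lemma 5 proves (i). On the same event, (2.5) shows that
$$m_k\in\mathcal H_{dk}. \tag{6.8}$$

(ii) Put $\tau_0=2C_2+4$. Intersect the event in (6.7) with the events in (6.3) and (6.6) for $l=k_\tau$, $z=\mu$ and $a=1/(2t)$. Let $k$ be nearly maximal. By (6.8) and the definition of the $\tau$-oracle,
$$L_\mu(Q_k)\ge b(dk)\ge b(l)+\tau\sigma^2l-\tau d\sigma^2k.$$
On the other hand, (6.3) and (6.6) give
$$(1-a)L_\mu(Q_k)\le(1+a)b(l)+C_2\sigma^2l+\frac{2\sigma^2}a\{(d+1)k+2x\}.$$
The EBR gives $2ab(l)\le\sigma^2l$, and $1-a\ge1/2$. Combining the two displays therefore yields
$$l\le(\tau/2-1-C_2)\,l\le C'(k+x),$$
where $C'$ depends also on $t$ and $\tau$. Consequently,
$$r^2(\mu)\le(1+t)\sigma^2l\le(1+t)C'\sigma^2(k+x).$$

Take the index $k$ supplied by the second part of Lemma 5. Theorem 1 gives $\hat\rho^2\ge c\sigma^2k$. Since $k+x\le2kx$, the bound in (i) becomes $\|\hat\mu-\mu\|^2\le M^2x\hat\rho^2$. $\square$

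## 7. Proof of Theorem 3.

We show that the posterior concentrates around a point far from $\mu$. Put $l=k_\delta$, $h=h_l$ and $b=b(l)$. By assumption $\sigma^2l<\delta b$, and hence
$$b\le r^2(\mu)\le2b.$$
Take $x=\sqrt\delta\,b/\sigma^2$, so that $\delta^{-1/2}\le x\le c_*n$. We work on the event where (6.7) holds and where the conclusions of Lemma 4 hold with $z=h$ and $a=1/2$. It has probability at least $1-Ce^{-1/\sqrt\delta}$.

Let $k$ be nearly maximal. By (6.7), $\sigma^2k\le Cb$ and $\|m_k-h\|^2\le Cb$. Put $l'=\max(l,dk)$, so that $l'\le n$ and $\sigma^2l'\le Cb$. By (6.8) and convexity, $\mathcal H_{l'}$ contains $h+\sqrt\delta\,(m_k-h)$. Since $l$ is the $\delta$-oracle,
$$\|\mu-h-\sqrt\delta\,(m_k-h)\|^2\ge b(l')\ge b-\delta\sigma^2l'\ge b-C\delta b.$$
Expanding the square and using $\|\mu-h\|^2=b$, we obtain
$$\langle\mu-h,m_k-h\rangle\le C\sqrt\delta\,b.$$

Now (6.4) with $z=h$, together with (6.5), gives
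$$F_k^h(Q_k)\le C_2\sigma^2l+C\sqrt\delta\,b\le C\sqrt\delta\,b.$$
By (6.2), $\sigma^2k\le C\sqrt\delta\,b$. Since $K_k\le dk$, (6.3) then gives $L_h(Q_k)\le C\sqrt\delta\,b$.

This holds for every nearly maximal $k$, so Lemma 5 yields
$$\hat\rho+\|\hat\mu-h\|\le C\delta^{1/4}\sqrt b.$$
For $\delta_0$ small enough, it follows that $\|\hat\mu-\mu\|\ge\sqrt b/2>c\,\delta^{-1/4}\hat\rho$. $\square$

## 8. Proof of Corollary 1.

For fixed $\sigma$ and $\tau$, we have $k_\tau\le1+\|\mu\|^2/(\tau\sigma^2)$ for all $n$. Thus $r_\tau^2$ converges as $n\to\infty$. Denote its limit by $R_\tau(\sigma)$. The condition $r^2\le c_*\sigma^2n$ holds for all large $n$.

Write $\mathcal H_k(\sigma)$ to show the dependence on $\sigma$. For $w>1$, put $q_w=\lceil(Dw^2)^{1/\alpha_1}\rceil$. By (2.1) and (2.5),
$$\mathcal H_k(\sigma)\subset\mathcal H_k(w\sigma),\qquad\mathcal H_k(\sigma)\subset\mathcal H_{q_wk}(\sigma/w),$$
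the second inclusion holding when $q_wk\le n$. Therefore
$$R(w\sigma)\le R_{w^2}(\sigma),\qquad R(\sigma/w)\le R_{q_w/w^2}(\sigma). \tag{8.1}$$
Since $\alpha_1>1$, we have $q_w/w^2\to0$ as $w\to\infty$.

Assume (c), and put $\tau=\tau_0$. Choose $w>1$ with $R(w\sigma)\ge3\tau R(\sigma)$ for all small $\sigma$. For such $\sigma$ and all large $n$, (8.1) gives $r_{w^2}^2\ge2\tau r_1^2$. Hence
$$b(k_\tau)\le r_\tau^2\le\tau r_1^2\le\tfrac12r_{w^2}^2\le\tfrac12\{b(k_\tau)+w^2\sigma^2k_\tau\}.$$
The truncated mean therefore lies in $\Theta_{\rm eb}(w^2,\tau)$. Theorem 2(ii), with $x$ arbitrarily large, gives (a). Clearly (a) implies (b).

Suppose finally that (c) fails. Fix $\delta\le\min(\delta_0,1)$, and choose $w$ with $q_w/w^2\le\delta/2$. There are arbitrarily small $\sigma$ with $R(\sigma/w)>(1-\delta^2/8)R(\sigma)$. For these $\sigma$ and all large $n$, (8.1) gives
$$(1-\delta^2/8)\,r_\delta^2\le r_{\delta/2}^2\le r_\delta^2-(\delta/2)\sigma^2k_\delta.$$
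Thus $\sigma^2k_\delta\le(\delta/4)\{b(k_\delta)+\delta\sigma^2k_\delta\}$, which implies $\sigma^2k_\delta<\delta b(k_\delta)$. By Theorem 3,
$$\liminf_{\sigma\to0}p(\sigma,M)\le Ce^{-1/\sqrt\delta}\qquad\text{whenever }M\le c\,\delta^{-1/4}.$$
Letting $\delta\to0$ shows that (b) fails. $\square$

## 9. Proof of Theorem 4.

Let $Q_0$ attain $S(T)$, and fix $a\in(0,1)$. The measure $\hat Q$ minimizes $\int\|Y-m\|^2dQ+2T\sigma^2\mathrm{KL}(Q\|\Pi)$. Comparing it with $Q_0$ gives
$$L-2\sigma\langle\varepsilon,m_{\hat Q}-\mu\rangle+2T\sigma^2K\le S(T)-2\sigma\langle\varepsilon,m_{Q_0}-\mu\rangle.$$
Apply (6.1) on the left. On the right, apply the Gaussian tail bound, using $\|m_{Q_0}-\mu\|^2\le S(T)$. With probability at least $1-2e^{-x}$,
$$(1-a)L+2\sigma^2(T-1/a)K\le(1+a)S(T)+4\sigma^2x/a. \tag{9.1}$$
Choosing $a\in(1/T,1)$ proves (i).

Under the hypothesis of (ii),
$$S(T)\le\frac t{1+t}S(\tau)\le\frac t{1+t}(L+2\tau\sigma^2K).$$
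Insert this in (9.1) with $a=1/(4t+2)$. Since $(1+a)t/(1+t)<1-a$, the term in $L$ on the right can be absorbed on the left. This proves (ii). $\square$
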